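# Adding an Argument to a Finite Argumentation Framework: A Short Proof of the Change Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cayrol, Dupin de Saint-Cyr and Lagasquie-Schiex described how the grounded and preferred extensions of a finite argumentation framework react to the addition of one argument that does not attack itself. Their result is a list of conditions, some sufficient and some necessary, for each property of this change. We give a short, self-contained proof of the whole list under its original hypotheses. The main tool is that every non-empty part of the grounded extension contains an argument defended by the rest of that extension. Applied once to lost arguments and once to gained arguments, it replaces the inductive comparisons of the original proof. The theorems on cycles and controversial arguments that the original proof imports are proved as well.

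## 1. Introduction

In abstract argumentation (Dung, 1995), a debate is a directed graph of attacks, and its outcome is a family of sets of arguments called extensions. Since debates grow, it is natural to ask what one further argument can do to the outcome. Cayrol, Dupin de Saint-Cyr, and Lagasquie-Schiex (2010), hereafter CDL, studied this question for finite frameworks. None of their statements is labelled as a theorem. Their main result is the characterization in their Section 4: Propositions 7–21 and Corollaries 1–3, collected in their Tables 4 and 5. We prove all of it, together with their Proposition 6.

The original proof treats the conditions one at a time. We make three simplifications.

- **Grounded semantics.** CDL use three inductions on the iterates of the characteristic functions, and verify four candidate fixed points. We look instead at the difference between the old and new extensions. A two-line lemma selects one argument in this difference. For a loss, the selected argument must be attacked by the new argument. For a gain, it must be the new argument.
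- **An added argument that attacks nothing.** CDL treat separately the grounded extension, the empty preferred extension, the non-empty ones, and their number. We use one bijection between fixed points.
- **Cycles and controversy.** CDL import three theorems and give a further descent argument. We derive what is needed in one lemma, from the fixed-point equation of the grounded extension.

Sections 2 and 3 fix the vocabulary. Section 4 states the results and matches them with those of CDL. Section 5 compares the proof with earlier work and credits its ingredients. The proofs, with their three lemmas, are in Appendix A and rely on no outside result. Appendix B explains our convention on paths.

## 2. Basic Concepts

**Definition 1 (Framework, defense)** A *framework* is a directed graph $\mathcal G=\langle\mathbf A,\mathbf R\rangle$, with $\mathbf A$ finite and non-empty. Its vertices are *arguments*, and $X$ *attacks* $Y$ when $(X,Y)\in\mathbf R$. A set attacks, or is attacked, when one of its members is so involved. A set $S$ is *conflict-free* if it attacks none of its members. It *defends* $X$ if it attacks all attackers of $X$. We write $\mathcal F(S)$ for the set of arguments defended by $S$.

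The function $\mathcal F$ is monotone, and $\mathcal F(\varnothing)$ is the set of unattacked arguments.

**Definition 2 (Semantics)** A conflict-free set $S$ is *admissible* if $S\subseteq\mathcal F(S)$, and is a *stable extension* if it attacks every argument outside $S$. The *preferred extensions* are the maximal admissible sets. The *grounded extension* $\Gamma$ is the least fixed point of $\mathcal F$.

**Definition 3 (Paths)** A path may repeat vertices. A cycle repeats none, apart from returning to its start. Both are called even or odd according to their number of edges. An argument $Y$ *indirectly attacks* $X$ if an odd path leads from $Y$ to $X$. It is *controversial with respect to* $X$ if an even path of non-zero length does so too. It is *controversial* if this holds for some $X$.

The following facts are due to Dung (1995). Their proof is recalled in Appendix A.

**Proposition 1**

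1. *If $S$ is conflict-free, so is $\mathcal F(S)$. If $S$ is admissible, so is $\mathcal F(S)$.*
2. *$\Gamma=\mathcal F^i(\varnothing)$ for large $i$. It is admissible, and is included in every $S$ with $\mathcal F(S)\subseteq S$. It contains the unattacked arguments, and is empty if there are none.*
3. *Every admissible set lies in a preferred extension. The preferred extensions are the maximal conflict-free fixed points of $\mathcal F$, so they include $\Gamma$.*
4. *Stable extensions are preferred.*

## 3. Change by Addition of an Argument

### 3.1 Definition

**Definition 4 (Addition)** The framework $\mathcal G'$ is obtained from $\mathcal G$ by adding an argument $Z\notin\mathbf A$ and a non-empty set of attacks, each of the form $(Z,X)$ or $(X,Z)$ with $X\in\mathbf A$.

We keep this setting throughout. Primed symbols such as $\mathcal F'$ and $\Gamma'$ refer to $\mathcal G'$, and so does every statement about attacks or defense involving $Z$. For a given semantics, $\mathbf E$ and $\mathbf E'$ are the sets of extensions before and after the change.

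### 3.2 Properties

The terminology is that of CDL.

**Definition 5 (Structural properties)** The change is:

- *decisive* if $\mathbf E'$ consists of a single non-empty set and $\mathbf E$ does not;
- *restrictive* if $|\mathbf E|>|\mathbf E'|\ge2$;
- *questioning* if $|\mathbf E'|>|\mathbf E|$ and $|\mathbf E'|\ge2$;
- *destructive* if $\mathbf E$ has a non-empty member and $\mathbf E'$ has none;
- *expansive* if $|\mathbf E|=|\mathbf E'|$ and every new extension strictly includes an old one;
- *conservative* if $\mathbf E=\mathbf E'$;
- *altering* if $|\mathbf E|=|\mathbf E'|$ and some old extension lies in no new one.

**Definition 6 (Status-based properties)** The change satisfies:

- *Monotony* if every old extension lies in a new one;
- *Skeptical Monotony* if $\bigcap\mathbf E\subseteq\bigcap\mathbf E'$;
- *Partial Monotony for $X$* if $X\in\bigcup\mathbf E$ implies $X\in\bigcup\mathbf E'$;
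- *Priority to Recency* if $\mathbf E'\ne\varnothing$ and $Z\in\bigcap\mathbf E'$.

Monotony implies Partial Monotony for every argument. Under the grounded semantics it coincides with Skeptical Monotony.

## 4. Conditions on Argument Addition under the Grounded and Preferred Semantics

Two facts can be read off Section 2. An unattacked $Z$ has Priority to Recency under both semantics, by Proposition 1 applied to $\mathcal G'$. Under the grounded semantics there is exactly one extension, so no change is restrictive or questioning.

### 4.1 The Grounded Semantics

The central statement traces every loss and every gain back to $Z$.

**Proposition 2**

1. *If $X\in\Gamma\setminus\Gamma'$, then $Z$ attacks some $W\in\Gamma$ from which an even path, possibly of length zero, leads to $X$.*
2. *If $\Gamma'\not\subseteq\Gamma$, then $Z\in\Gamma'$ and $\Gamma$ defends $Z$.*

By item 1, Monotony holds if $Z$ does not attack $\Gamma$, and Partial Monotony for $X$ holds if $Z$ does not indirectly attack $X$. By item 2, an expansive change satisfies Priority to Recency.

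**Example 1** Let $\mathcal G$ be $a\to b\to c$, so that $\Gamma=\{a,c\}$.

1. Adding $b\to Z\to a$ gives $\Gamma'=\varnothing$. The loss of $c$ is traced to $W=a$.
2. Adding $b\to Z\to b$ gives $\Gamma'=\{a,c,Z\}$. Nothing is lost, although $Z$ lies on a cycle and has a path to $c$.

**Proposition 3**

1. *$\Gamma'=\varnothing$ if and only if $Z$ is attacked and attacks every unattacked argument of $\mathcal G$.*
2. *Suppose that $Z$ does not attack $\Gamma$. If $\Gamma$ does not defend $Z$, then $\Gamma'=\Gamma$. If $\Gamma$ defends $Z$, then*
$$\Gamma'=\Gamma\cup\{Z\}\cup\bigcup_{i\ge1}\mathcal F'^{\,i}(\{Z\}).$$

For $\Gamma\neq\varnothing$, item 1 characterizes the destructive changes. Item 2 then gives a conservative change in its first case, and an expansive change with Priority to Recency in its second. For $\Gamma=\varnothing$, item 2 says that the change is conservative if $Z$ is attacked, and decisive otherwise.

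### 4.2 The Preferred Semantics

We begin with extensions that $Z$ does not attack.

**Proposition 4** *Under the preferred semantics:*

1. *If $Z$ does not attack $E\in\mathbf E$, then $E$ is admissible in $\mathcal G'$. If moreover $E$ defends $Z$, then $E\cup\{Z\}$ is admissible in $\mathcal G'$.*
2. *If $Z$ attacks no member of $\mathbf E$, then Monotony holds and $|\mathbf E|\le|\mathbf E'|$.*
3. *If $Z$ attacks no member of $\mathbf E$ and each member defends $Z$, then Priority to Recency holds.*
4. *An expansive change satisfies Priority to Recency. This is also true under the stable semantics.*

When $Z$ attacks nothing, one statement covers both semantics.

**Proposition 5** *Suppose that $Z$ attacks no argument. Under the grounded or the preferred semantics, a bijection from $\mathbf E$ to $\mathbf E'$ is given by*
$$E\longmapsto\mathcal F'(E)=\begin{cases}E\cup\{Z\}&\text{if $E$ defends $Z$,}\\ E&\text{otherwise.}\end{cases}$$
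*In particular, $\mathbf E=\{\varnothing\}$ implies $\mathbf E'=\{\varnothing\}$.*

Such a change is therefore expansive if all extensions defend $Z$, and conservative if none does.

The remaining conditions involve the shape of the graph.

**Proposition 6** *Under the preferred semantics:*

1. *If $\mathbf E=\{\varnothing\}$, $Z$ is unattacked and $\mathcal G$ has no even cycle, then the change is decisive and the new extension contains $Z$.*
2. *If $\mathbf E\ne\{\varnothing\}$, $\mathcal G'$ has no even cycle, and $Z$ is attacked and attacks every unattacked argument of $\mathcal G$, then the change is destructive.*
3. *If $\mathcal G$ has no controversial argument and $Z$ does not attack $\bigcap\mathbf E$, then Skeptical Monotony holds.*

### 4.3 Synthesis

The other necessary conditions in the tables of CDL now follow.

**Corollary 1** *Under the grounded or the preferred semantics:*

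1. *If the change is altering, then $Z$ attacks a member of $\mathbf E$, so $\mathbf E\ne\{\varnothing\}$.*
2. *If it is restrictive, then $Z$ attacks a member of $\mathbf E$ and $\mathcal G$ has an even cycle.*
3. *If it is questioning, then $Z$ attacks some argument and $\mathcal G'$ has an even cycle.*
4. *If it is decisive and $\mathbf E=\{\varnothing\}$, then $Z$ attacks some argument.*
5. *If it is destructive, then $\mathbf E\ne\{\varnothing\}$, and $Z$ is attacked and attacks every unattacked argument of $\mathcal G$. Under the preferred semantics, $\mathcal G'$ also has an odd cycle.*

| Statement of CDL | Where it is obtained |
|---|---|
| Prop. 6 | Props. 2.2 and 4.4 |
| Props. 7, 10 | Prop. 2.1 |
| Props. 8, 12, 14 | Opening of Section 4 |
| Props. 9, 13; Cors. 1, 2 | Prop. 3 and Cor. 1.4 |
| Prop. 11 | Props. 3.2 and 5 |
| Props. 15, 19; Cor. 3 | Props. 4.1, 4.2, 4.3 |
| Props. 17, 18 | Prop. 5 |
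| Props. 16, 21, 20 | Props. 6.1, 6.2, 6.3 |
| Further necessary conditions in Table 4 | Cor. 1 |

Table 1: Correspondence with the results of CDL

## 5. Discussion and Future Work

The conditions above are due to CDL. Our contribution is their derivation. The closest earlier proof is theirs, and we know of no later proof of the whole list. Bisquert, Cayrol, Dupin de Saint-Cyr, and Lagasquie-Schiex (2012, 2013) enlarge the list and transfer conditions between addition and removal.

Parts of the list can be deduced from more general results: directionality (Baroni & Giacomin, 2007), monotonicity for weak expansions (Baumann & Brewka, 2010), splitting (Baumann, 2011), and the division-based method (Liao, Jin, & Koons, 2011). In particular, Proposition 5 is a special case of splitting. A proof along that route must first construct reduced frameworks and show how their extensions recombine, whereas ours needs two identities. These results also work from a part of the graph that receives no attack from the rest, so they do not directly give Proposition 2. In Example 1.2, for instance, every such part that contains $c$ also contains $Z$.

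The ingredients of our proof have the following origins.

- Lemma 1 occurs in several forms inside the proofs of CDL. Our proof of Proposition 4 is essentially theirs, with the repeated steps merged.
- Lemma 2 is the contrapositive of fixed-point induction (Tarski, 1955; Park, 1969). It expresses the absence of circular defense that is also captured by strong admissibility (Baroni & Giacomin, 2007; Caminada & Dunne, 2019). The saving comes from applying it to the differences between $\Gamma$ and $\Gamma'$, which needs no ranks, labellings or auxiliary semantics.
- The bijection of Proposition 5 is an instance of the familiar "rolling rule", which matches the fixed points of $f\circ g$ with those of $g\circ f$.
- Lemma 3 reproves known facts. The uniqueness in item 1, and item 3, are due to Dunne and Bench-Capon (2001, 2002); see also Dvořák (2012) for item 1. The backward walk adapts the one in CDL's proof of their Proposition 21. Item 2 streamlines the construction behind Theorem 33 of Dung (1995). Zhang and Liu (2026) develop such path constructions much further.

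Proposition 2 also holds for infinite frameworks. Its proof needs only that the grounded extension is a fixed point included in every $S$ with $\mathcal F(S)\subseteq S$, and this is true of the least fixed point of any monotone map on a power set (Tarski, 1955). It would be worth examining whether Lemma 2 gives similar savings when attacks are added or removed.

## Appendix A. Proofs

### Proof Related to Section 2

**Proof of Proposition 1:**

1. Suppose that $X,Y\in\mathcal F(S)$ and $X$ attacks $Y$. Since $S$ defends $Y$, some $W\in S$ attacks $X$. Since $S$ defends $X$, it attacks $W$, so $S$ is not conflict-free. The second claim follows from the first and monotonicity.
2. By item 1, $\varnothing\subseteq\mathcal F(\varnothing)\subseteq\mathcal F^2(\varnothing)\subseteq\cdots$ is a chain of admissible sets. It stays inside every $S$ with $\mathcal F(S)\subseteq S$, and by finiteness it stops at a fixed point, which is therefore $\Gamma$. If $\mathcal F(\varnothing)=\varnothing$, it stops at once.
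3. The first claim holds by finiteness. By item 1 and maximality, preferred extensions are fixed points. Conflict-free fixed points are admissible, so they and the admissible sets have the same maximal members.
4. A stable extension attacks all its attackers and cannot be enlarged without a conflict. □

### Proofs Related to Section 4.1

**Lemma 1** *Let $S\subseteq\mathbf A$ and $X\in\mathbf A$. If $X\in\mathcal F'(S)$, then $X\in\mathcal F(S)$. The converse holds if $Z$ does not attack $X$.*

**Proof:** In both graphs, $S$ attacks the same members of $\mathbf A$, and $X$ has the same attackers apart from $Z$. □

**Lemma 2** *Every non-empty $D\subseteq\Gamma$ contains an argument defended by $\Gamma\setminus D$.*

**Proof:** We have $\mathcal F(\Gamma\setminus D)\subseteq\mathcal F(\Gamma)=\Gamma$. If the lemma failed, then $\mathcal F(\Gamma\setminus D)\subseteq\Gamma\setminus D$, and Proposition 1.2 would give $\Gamma\subseteq\Gamma\setminus D$. □

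**Proof of Proposition 2:**

1. Let $D$ consist of the members of $\Gamma\setminus\Gamma'$ with an even path to $X$ in $\mathcal G$. Then $X\in D$, and Lemma 2 gives $W\in D$ defended in $\mathcal G$ by $\Gamma\setminus D$. So each attacker $Y\in\mathbf A$ of $W$ is attacked by some $V\in\Gamma\setminus D$. This $V$ has an even path to $X$, through $Y$ and $W$, so $V\notin D$ forces $V\in\Gamma'$. Thus $\Gamma'$ attacks all attackers of $W$ in $\mathbf A$. As $W\notin\Gamma'=\mathcal F'(\Gamma')$, there is another attacker of $W$, which can only be $Z$.
2. Apply Lemma 2 in $\mathcal G'$ to $D=\Gamma'\setminus\Gamma$. It gives $W\in\Gamma'\setminus\Gamma$ with $W\in\mathcal F'(\Gamma'\cap\Gamma)\subseteq\mathcal F'(\Gamma)$. If $W$ were in $\mathbf A$, Lemma 1 would put it in $\mathcal F(\Gamma)=\Gamma$. Hence $W=Z$. □

**Proof of Proposition 3:**

1. The condition says that every argument of $\mathcal G'$ is attacked. Apply Proposition 1.2.
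2. Proposition 2 gives $\Gamma\subseteq\Gamma'$, with equality if $\Gamma$ does not defend $Z$. If $\Gamma$ defends $Z$, then $Z\in\mathcal F'(\Gamma)\subseteq\mathcal F'(\Gamma')=\Gamma'$. By monotonicity,
$$\mathcal F'^{\,i}(\varnothing)\subseteq\mathcal F'^{\,i}(\{Z\})\subseteq\Gamma'\qquad(i\ge1).$$
The left side equals $\Gamma'$ for large $i$. So the union of the middle terms is already $\Gamma'$, which includes $\Gamma\cup\{Z\}$. □

### Proofs Related to Sections 4.2 and 4.3

**Proof of Proposition 4:**

1. The set $E=\mathcal F(E)$ remains conflict-free, and Lemma 1 gives $E\subseteq\mathcal F'(E)\subseteq E\cup\{Z\}$. So $E$ is admissible in $\mathcal G'$. By Proposition 1.1, so is $\mathcal F'(E)$, which equals $E\cup\{Z\}$ when $E$ defends $Z$.
2. Monotony follows from item 1 and Proposition 1.3. If two old extensions lie in the same new one, their union is conflict-free, hence admissible in $\mathcal G$. By maximality they are equal.

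For items 3 and 4, suppose that $E'\in\mathbf E'$ omits $Z$. By Lemma 1 it is admissible in $\mathcal G$, so it lies in a preferred extension $E$ of $\mathcal G$. In item 3, the set $E\cup\{Z\}$ is admissible in $\mathcal G'$, contradicting the maximality of $E'$. In item 4, some old extension is strictly included in $E'$, hence in $E$, contradicting its own maximality. The same reasoning applies to stable extensions, since they are preferred. □

**Proof of Proposition 5:** Since $Z$ attacks nothing, all $S\subseteq\mathbf A\cup\{Z\}$ and $T\subseteq\mathbf A$ satisfy
$$\mathcal F'(S)=\mathcal F'(S\cap\mathbf A),\qquad \mathcal F'(T)\cap\mathbf A=\mathcal F(T).$$
If $T=\mathcal F(T)$, then $S=\mathcal F'(T)$ satisfies $S\cap\mathbf A=T$, and so $\mathcal F'(S)=S$. If $S=\mathcal F'(S)$, then $T=S\cap\mathbf A$ satisfies $\mathcal F'(T)=S$, and so $\mathcal F(T)=T$.

Thus $T\mapsto\mathcal F'(T)$ and $S\mapsto S\cap\mathbf A$ are inverse bijections between the fixed points of $\mathcal F$ and of $\mathcal F'$. Both preserve inclusion and conflict-freeness (Proposition 1.1). They therefore match the least fixed points, and also the maximal conflict-free ones. The stated formula follows from $\mathcal F'(E)\cap\mathbf A=E$. Finally, $Z$ is attacked by Definition 4, so $\varnothing$ does not defend it. □

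**Lemma 3** *In any finite framework:*

1. *If there is no even cycle, then $\Gamma$ is the only preferred extension.*
2. *If $X\notin\Gamma$ and no argument is controversial with respect to $X$, then some admissible set attacks $X$.*
3. *If $\varnothing$ is the only preferred extension, then there is an odd cycle.*

**Proof:** Call an argument *live* if $\Gamma$ does not attack it. The attackers of a live argument lie outside $\Gamma$. Since $\Gamma=\mathcal F(\Gamma)$, every argument outside $\Gamma$ has a live attacker.

1. Suppose that a preferred extension $E$ strictly includes $\Gamma$. Any member of $E\setminus\Gamma$ has a live attacker $Y$. As $E$ is admissible, $Y$ lies outside $E$ and has an attacker in $E$, which must be in $E\setminus\Gamma$. We can thus walk backwards forever, alternately inside and outside $E$. The first repeated vertex closes an even cycle.
2. Let $T$ be the set of live arguments that indirectly attack $X$. It contains a direct attacker of $X$. It is conflict-free, since a member of $T$ attacking $T$ would be controversial with respect to $X$. If $Y$ attacks $W\in T$, then $Y\notin\Gamma$, so $Y$ has a live attacker. That attacker has an odd path to $X$ through $Y$ and $W$, so it belongs to $T$. Hence $T$ is admissible.
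3. Here $\Gamma=\varnothing$ and no admissible set attacks anything. By item 2, for every $X$ some argument is controversial with respect to $X$. Finiteness yields $X_0,\dots,X_k=X_0$, with $k\ge1$, each controversial with respect to the next. Each step can be made by a path of either parity, so there is an odd closed path. A shortest one is a cycle. □

**Proof of Proposition 6:**

1. An unattacked $Z$ lies on no cycle, so $\mathcal G'$ has no even cycle. Lemma 3.1 gives $\mathbf E'=\{\Gamma'\}$, and $Z\in\Gamma'$.
2. Lemma 3.1 and Proposition 3.1 give $\mathbf E'=\{\Gamma'\}=\{\varnothing\}$.
3. By Lemma 3.2 and Proposition 1.3, each argument outside $\Gamma$ is attacked by a preferred extension of $\mathcal G$, which therefore omits it. So $\bigcap\mathbf E=\Gamma$. Proposition 2.1 now gives $\Gamma\subseteq\Gamma'\subseteq\bigcap\mathbf E'$. □

**Proof of Corollary 1:** The claims about $Z$ follow from Proposition 4.2 in items 1 and 2 (Proposition 2.1 for the grounded semantics), and from Proposition 5 in items 3 and 4. In item 5 we have $\Gamma'=\varnothing$, so Proposition 3.1 applies. The even cycles are given by Lemma 3.1, since the graph concerned has at least two extensions. The odd cycle is given by Lemma 3.3. □

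## Appendix B. Illustration of the Convention on Paths

Like Dung, we allow paths to repeat vertices. Proposition 6.3, which is Proposition 20 of CDL, requires this reading. Consider the attacks $a\to b$, $b\to a$, $c\to b$ and $c\to c$. If repetitions were forbidden, no argument would be controversial. The only preferred extension is $\{a\}$. Adding $Z\to c$ produces the extensions $\{Z,a\}$ and $\{Z,b\}$, so Skeptical Monotony fails although $Z$ does not attack $a$.

Proposition 2.1 holds under either reading. In its proof, define $D$ using only paths that alternate between $\Gamma$ and $\mathbf A\setminus\Gamma$. The reasoning is unchanged, because the attackers of $W$ lie outside $\Gamma$. A shortest alternating path from $W$ to $X$ is even and repeats no vertex.
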